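# DOMINATED LOCATIONS IN CVAR-BASED FORMULATIONS OF STOCHASTIC VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether minimizing the conditional value-at-risk of the regularized gap function $g_a$ can send population to a location that is worse than another one in every scenario and for every population pattern. For one class with separable affine costs and slopes in $[a/2,L]$, where $L\ge a$, we show that the supremum of the share sent to such locations is exactly $(L-a)/(2L-a)$ at every confidence level. For unbounded slopes it is $1/2$. No continuous merit function of the population and the current costs improves on $1/2$ uniformly in the number of locations, provided that it grows at most linearly in the costs and is convex for all affine problems with $M+M^T\succeq aI$. The proof rests on a structure theorem for these merit functions. With two interacting classes, the share can be arbitrarily close to one.

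*Mathematics subject classification (2020):* 90C33, 90C15, 91A14.

*Keywords and phrases:* Stochastic variational inequality, conditional value-at-risk, merit function, dominated strategy, migration equilibrium.

## 1. Introduction

Let $S\subset\mathbb R^n$ be a compact convex set, and let $f(x,\omega)=M(\omega)x+Q(\omega)$ be a random affine mapping with $M$ and $Q$ integrable. The stochastic variational inequality problem (for short, SVIP) asks for a point $x\in S$ with

$$(y-x)^Tf(x,\omega)\ge0,\qquad\forall y\in S,\quad\text{a.s.}\tag{1}$$

Such a point rarely exists. One therefore measures the violation of (1) by a loss and minimizes a statistic of that loss.

In 2005, Chen and Fukushima [2] took this approach to complementarity problems, using the expectation. In 2009, Luo and Lin [10] applied it to (1) with Fukushima's regularized gap function [6],

$$g_a(x,\omega)=\max_{y\in S}\Big\{(x-y)^Tf(x,\omega)-\frac a2\|x-y\|^2\Big\},\qquad a>0.\tag{2}$$

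Convex versions and applications to traffic were developed in [1, 4].

Chen and Lin [3] replaced the expectation by the conditional value-at-risk. For an integrable $Z$ and $\alpha\in[0,1)$, it is given by

$$CVaR_\alpha(Z)=\max\{E[wZ]:\ 0\le w\le(1-\alpha)^{-1},\ E[w]=1\},\tag{3}$$

and the maximum is attained at a nondecreasing function of $Z$ (see [17, Chapter 6]). The case $\alpha=0$ is the expectation. Their loss was the D-gap function, and their convexity result requires $M$ to be bounded. Ma and Huang [11] removed this requirement by considering

$$\min_{x\in S}\ CVaR_\alpha(g_a(x,\cdot)),\tag{4}$$

which is a convex program whenever, almost surely,

$$M+M^T\succeq aI.\tag{5}$$

Ma and Huang tested (4) on the migration equilibrium problem (see [13]). With one class, $S$ is the unit simplex $\Delta_n$, $x_i$ is the share of the population at location $i$, and the cost $f_i$ is the negative of the utility of that location. We say that $j$ is *dominated* by $i$ if, almost surely,

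$$f_j(z,\omega)>f_i(z,\omega),\qquad\forall z\in S.\tag{6}$$

In Example 2 of [11], one class avoids a dominated location, and the authors point to the domination as the reason why this outcome is realistic. Indeed, a dominated location is empty in every equilibrium of almost every scenario. We ask whether it must also be empty in a solution of (4) and, if not, how much of the population it can receive.

Call a one-class model *separable* if $M=\operatorname{diag}(m_1,\dots,m_n)$, and call the $m_l(\omega)$ its *slopes*. Our results are as follows.

- For separable models with slopes in $[a/2,L]$, $L\ge a$, the supremum of the share at dominated locations is $(L-a)/(2L-a)$ (Theorem 1). Thus an upper bound on $M$, although unnecessary for convexity, is needed to keep these locations empty.
- Consider any continuous merit function of $x$ and $f(x,\omega)$ that is convex under (5) and grows at most linearly in the costs. On $n\ge3$ locations its worst-case share over separable models is at least $(n-2)/(2n-2)$ (Theorems 2 and 3). Hence the bound $1/2$ satisfied by $g_a$ is the best possible in this class.
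- Even without the convexity and growth assumptions, no such function keeps dominated locations empty in all separable models with positive slopes (Theorem 4).
- With two interacting classes, every such function that is convex under (5) has worst-case share one (Theorem 5).

To our knowledge, this question has not been studied for residual minimization. The closest results concern game dynamics and weak equilibrium notions. Dominated strategies survive under broad classes of evolutionary dynamics, as shown by Hofbauer and Sandholm [8] and by Mertikopoulos and Viossat [12]. They can also be played in coarse correlated equilibria [18, 14]. We borrow from [8] the device of slightly penalizing a strategy to make domination strict. The mechanism here is different, since our problem is static and each scenario is monotone.

We proceed in three steps. Section 2 determines the worst-case share for (4). Section 3 treats general losses. Section 4 turns to two classes and to the example of [11].

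## 2. Properties of the optimal solutions

Write $e_l$ for the unit vectors, $\mathbf 1$ for their sum, and $x(D)=\sum_{j\in D}x_j$. If $y$ is the maximizer in (2), then by [6]

$$\nabla_xg_a(x,\omega)=f(x,\omega)+(M(\omega)^T-aI)(x-y).\tag{7}$$

We often use two scenarios $A$ and $B$. With $\beta=\min\{1,P(A)/(1-\alpha)\}$, formula (3) gives

$$CVaR_\alpha(Z)\ge\beta Z_A+(1-\beta)Z_B,\quad\text{with equality if }Z_A\ge Z_B.\tag{8}$$

**LEMMA 1.** *If $v$ is a feasible direction at $x\in S$ and $v^T\nabla_xg_a(x,\omega)<0$ a.s., then $x$ does not solve (4).*

*Proof.* By (7) and dominated convergence, $Z_t=(g_a(x+tv,\cdot)-g_a(x,\cdot))/t$ tends in $L^1$ to $Z=v^T\nabla_xg_a(x,\cdot)$ as $t\downarrow0$. The maximum in (3) is attained, so $CVaR_\alpha(Z)<0$. Hence $CVaR_\alpha(Z_t)<0$ for small $t$. Since $CVaR_\alpha$ is sublinear, $x+tv$ has a smaller objective value than $x$. $\square$

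The main step is to find one direction that improves all scenarios at once.

**LEMMA 2.** *Let $S=\Delta_n$, $L\in[1,\infty]$ and $\theta=(L-1)/(2L-1)$, with $\theta=1/2$ if $L=\infty$. Let $D$ be a set of locations and $\pi$ a map from $D$ to its complement. Suppose that $x\in S$ satisfies $x(D)>0$ and $x(D)\ge\theta$. Then there is a set $D'\subset D$ such that*

$$\sum_{j\in D'}x_j\big(\partial_jg_1(x)-\partial_{\pi(j)}g_1(x)\big)>0\tag{9}$$

*for every mapping $f_l(z)=m_lz_l+Q_l$ with $1/2\le m_l\le L$ for all $l$ and $Q_j>Q_{\pi(j)}+m_{\pi(j)}$ for all $j\in D$.*

*Proof.* We may delete from $D$ the indices with $x_j=0$. Let $D_1=\{j\in D:x_{\pi(j)}\le1/2\}$ and $D_2=D\setminus D_1$. Note that $\pi$ is constant on $D_2$. Take $D'=D_1$ if $x(D_1)\ge\frac23x(D)$, and $D'=D_2$ otherwise. This choice does not depend on $f$.

Fix $f$, let $y$ be the maximizer in (2), and put $G=\nabla g_1(x)$ and $\lambda_l=f_l(x)+y_l-x_l$. The optimality of $y$ and (7) give

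$$y_l>0\ \Rightarrow\ \lambda_l=\min_k\lambda_k,\qquad G_l=\lambda_l-m_l(y_l-x_l).\tag{10}$$

For $j\in D'$ and $i=\pi(j)$, the assumption on $Q$ gives

$$f_j(x)-f_i(x)>m_jx_j+m_i(1-x_i).\tag{11}$$

Hence $G_j-G_i>A_i+B_j$, where

$$A_i=m_i(1-2x_i+y_i)+x_i-y_i,\qquad B_j=m_jy_j+(2m_j-1)(x_j-y_j).$$

The quantity $A_i$ is affine in $m_i$ and equals $(1-y_i)/2$ at $m_i=1/2$. Therefore

$$A_i\ge(1-y_i)/2\qquad\text{if }x_i\le1/2.\tag{12}$$

If $x_i>1/2$, then $x_i\le1-\theta$ forces $L<\infty$ and $x_i\le L/(2L-1)$. The value of $A_i$ at $m_i=L$ is then $L-(2L-1)x_i+(L-1)y_i\ge0$. So $A_i\ge0$ in both cases. Also $B_j\ge0$ unless $j$ belongs to

$$J=\{j\in D':y_j>x_j\}.$$

This proves (9) if $J$ is empty.

Suppose that $J\ne\emptyset$. For $j\in J$ and $i=\pi(j)$, we have $\lambda_j\le\lambda_i$ by (10), so (11) yields

$$m_jx_j+(y_j-x_j)<y_i-x_i-\tfrac12(1-x_i).\tag{13}$$

In particular $y_i>1/2$, so the index $i$ is the same for all $j\in J$. Put

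$$s=1-x_i,\qquad Y=1-y_i,\qquad b=(s-Y)/2.$$

The right-hand side of (13) equals $s/2-Y$, and $0<\sum_{j\in J}y_j\le Y<s/2$.

Let $j\in D'$. If $\pi(j)=i$, then $\lambda_j\ge\lambda_i$ because $y_i>0$, and (10) gives $G_j-G_i\ge b-m_j(y_j-x_j)$. If $\pi(j)=k\ne i$, then $D'=D_1$ and $j\notin J$, so (12) gives $G_j-G_k>(1-y_k)/2\ge y_i/2\ge b$. The left-hand side of (9) is therefore at least

$$b\,x(D')-T,\qquad\text{where }T=\sum_{j\in J}m_jx_j(y_j-x_j).$$

We have $x(D')\ge\frac23\theta s$. This is clear if $D'=D_1$. If $D'=D_2$, it follows from $x(D_2)>\theta/3$ and $s<1/2$. Using also (13) and $x_j(y_j-x_j)\le y_j^2/4$, we obtain

$$b\,x(D')\ge\frac{\theta s(s-Y)}3,\qquad T<\Big(\frac s2-Y\Big)Y,\qquad T\le\frac{LY^2}4.$$

It remains to show that $T<b\,x(D')$.

*Case $L\le3/2$.* For $j\in J$, the number $y_j-x_j$ is at most $Y$ and less than $s/2-Y$. Thus $3(y_j-x_j)<Y+2(s/2-Y)=2b$. Hence $m_j(y_j-x_j)<b$ and $T<b\,x(J)$.

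*Case $3/2<L<2$.* Here $\theta>1/4$, so it suffices to show that $T\le s(s-Y)/12$. If $Y\le s/3$, then $T\le Y^2/2\le s^2/18\le s(s-Y)/12$. If $Y>s/3$, then

$$\frac{s(s-Y)}{12}-\Big(\frac s2-Y\Big)Y=\frac{(s-3Y)(s-4Y)}{12}>0.$$

*Case $L\ge2$.* Here $\theta\ge1/3$, and

$$\frac{s(s-Y)}9-\Big(\frac s2-Y\Big)Y=\frac{2s^2-11sY+18Y^2}{18}>0,$$

because $11^2<4\cdot2\cdot18$. $\square$

**THEOREM 1.** *Let $S=\Delta_n$, $\alpha\in[0,1)$, $0<a\le L\le\infty$ and*

$$\theta=\frac{L-a}{2L-a}\qquad(\theta=1/2\text{ if }L=\infty).$$

*Denote by $D$ the set of dominated locations.*

*(i) In a separable model with slopes in $[a/2,L]$ a.s., every solution $x$ of (4) satisfies $x(D)<\theta$ if $L>a$, and $x(D)=0$ if $L=a$.*

*(ii) Let $a<L<\infty$, $m\in[a/2,L]$ and $0<t<\theta$. For some $n$ there is a two-scenario model with the deterministic matrix $M=\operatorname{diag}(L,m,\dots,m)$ in which every solution of (4) satisfies $x(D)>t$. If $m=a/2$, one can take $n=3$.*

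*Consequently, the supremum of $x(D)$ over the models and solutions in (i) equals $\theta$.*

*Proof.* Dividing $f$ by $a$, we may assume that $a=1$.

(i) Domination is transitive and irreflexive, so each $j\in D$ is dominated by some $\pi(j)\notin D$. Taking $z=e_{\pi(j)}$ in (6) gives $Q_j>Q_{\pi(j)}+m_{\pi(j)}$ a.s. If $x(D)>0$ and $x(D)\ge\theta$, then Lemma 2 shows that the feasible direction $\sum_{j\in D'}x_j(e_{\pi(j)}-e_j)$ satisfies the assumption of Lemma 1. So $x$ is not a solution.

(ii) Choose $\varepsilon\in(0,1)$ and $n\ge3$ so that

$$c=(2L-1)(\theta-t)-\varepsilon-\frac{2m-1}{n-2}>0,$$

and then $\beta\in(0,1)$ so that $8L(1-\beta)<\beta c$. Let $Q_1=0$ and $Q_j=L+\varepsilon$ for $1<j<n$. These locations $j$ are dominated by location 1. Let $Q_n=-1$ in scenario $A$, which has probability $\beta(1-\alpha)$, and let $Q_n=C>0$ in scenario $B$.

Write $g_A,g_B$ for the two gap functions and $H=\beta g_A+(1-\beta)g_B$. On the face $x_n=0$, we have $g_A\ge g_B$ by (2). By (8), the objective of (4) is at least $H$ on $S$ and equals $H$ on this face.

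By (7), $\partial_ng_B\ge C-2L$ on $S$, while all other partial derivatives of $g_A$ and $g_B$ are bounded in absolute value by $4L$. Take $C$ so large that $\partial_nH>\partial_1H$ on $S$. Then all minimizers of $H$ lie on the face, and they are exactly the solutions of (4).

Suppose that a solution has $x(D)\le t$. Then $x_1\ge1-t$, and $x_j\le1/(n-2)$ for some $1<j<n$. In scenario $A$ the maximizer in (2) is $y=e_n$, since this choice gives $\lambda_n=0\le\lambda_l$ for all $l$. Hence

$$\partial_jg_A-\partial_1g_A=L+\varepsilon+(2m-1)x_j-(2L-1)x_1\le-c.$$

It follows that $\partial_jH-\partial_1H\le-\beta c+8L(1-\beta)<0$, which contradicts optimality.

The last assertion follows from (i) and (ii), letting $L\to\infty$ in the unbounded case. $\square$

**REMARK 1.** If the slopes are known to lie in $[m,L]$, condition (5) is guaranteed for $a\le2m$. By Theorem 1, some such $a$ keeps dominated locations empty in all these models if and only if $L\le2m$.

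The bias has a simple source. When the maximizer $y$ is concentrated on an empty location, $g_a$ equals the total cost $x^Tf(x)$ up to a constant and the regularization term. Minimizing it then pulls towards the social optimum, which in Pigou's example sends half of the traffic along the worse road (see [16]).

## 3. Structure of convex losses and lower bounds

We now ask whether another loss does better.

**DEFINITION 1.** A *local loss* on $S$ is a continuous function $\varphi:S\times\mathbb R^n\to[0,\infty)$ such that $\varphi(x,F)=0$ if and only if $(y-x)^TF\ge0$ for all $y\in S$. It is *$a$-convex*, where $a>0$, if $x\mapsto\varphi(x,Mx+Q)$ is convex on $S$ for all $Q$ and all $M$ satisfying (5). It has *linear growth* if $\varphi(x,F)\le C(1+\|F\|)$ for some $C$.

The corresponding formulation is

$$\min_{x\in S}\ CVaR_\alpha\big(\varphi(x,f(x,\cdot))\big).\tag{14}$$

The regularized gap function defines an $a$-convex local loss of linear growth. The D-gap function and the norm of the natural residual, restricted to $S$, also define local losses (see [5]).

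**LEMMA 3.** *Let $S$ have more than one point and let $\varphi$ be an $a$-convex local loss. If $2h^Tk\ge a\|h\|^2$, then $t\mapsto\varphi(x+th,F+tk)$ is convex on $\{t:x+th\in S\}$. In particular, $\varphi(x,\cdot)$ is convex.*

*Proof.* For $h\ne0$, the matrix $M=\|h\|^{-2}\big((h^Tk)I+kh^T-hk^T\big)$ satisfies (5) and $Mh=k$. Apply the definition with $Q=F-Mx$.

For $h=0$, first let $x$ lie in the relative interior of $S$, and let $k$ have a nonzero projection $k_0$ on the subspace parallel to $S$. Apply the first case with $h=\varepsilon k_0$ and let $\varepsilon\downarrow0$. All other $x$ and $k$ follow by continuity. $\square$

For $x\in\Delta_n$, define the *regret vector* $r(x,F)=(x^TF)\mathbf 1-F$. Its range is the closure of the open cone

$$U=\{r\in\mathbb R^n:\ \min_lr_l<0<\max_lr_l\}.$$

The next theorem shows that, for large costs, an $a$-convex loss of linear growth depends only on this vector.

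**THEOREM 2.** *Let $n\ge3$ and let $\varphi$ be an $a$-convex local loss of linear growth on $\Delta_n$. There is a continuous function $\Psi:\overline U\to[0,\infty)$ such that*

$$\lim_{\tau\to\infty}\tau^{-1}\varphi(x,\tau F)=\Psi(r(x,F))$$

*uniformly on compact sets. Moreover, $\Psi$ is positively homogeneous, is convex on every segment contained in $U$, and vanishes exactly where $\max_lr_l=0$.*

*Proof.* The function $\varphi(x,\cdot)$ is convex and vanishes at $0$. By linear growth it is $C$-Lipschitz. Thus $\varphi(x,\tau F)/\tau$ increases to a limit $\rho(x,F)$, which is sublinear and $C$-Lipschitz in $F$ and has the same zeros as $\varphi$. Furthermore,

$$t\mapsto\rho(x+th,F+tk)\ \text{ is convex whenever }h^Tk\ge0.\tag{15}$$

For $h^Tk>0$, this follows from Lemma 3 applied to $(h,\tau k)$ with $\tau$ large. For $h^Tk=0$ and $h\ne0$, replace $k$ by $k+\varepsilon h$ and let $\varepsilon\downarrow0$. The case $h=0$ is sublinearity.

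In particular, $\rho(\cdot,F)$ is convex. A finite convex function on a polytope is upper semicontinuous [15, Theorem 10.2]. As a supremum of continuous functions, $\rho(\cdot,F)$ is also lower semicontinuous. Together with the Lipschitz bound, this shows that $\rho$ is continuous. Dini's theorem then gives uniform convergence on compact sets.

We next show that $\rho$ depends only on $r(x,F)$. Let $x,x+h\in\Delta_n$ and $h^TF=0$. By (15), $t\mapsto\rho(x+th,tF)$ is convex on $[0,1]$, and it vanishes at $0$. Hence

$$t\rho(x+th,F)\le t\rho(x+h,F),\qquad0<t\le1.$$

Dividing by $t$ and letting $t\downarrow0$ gives $\rho(x,F)\le\rho(x+h,F)$. Equality follows by exchanging the two points. Also $\rho(x,F+c\mathbf 1)=\rho(x,F)$ for all real $c$, by sublinearity and $\rho(x,\pm\mathbf 1)=0$.

If $r(x',F')=r(x,F)$, then $F'=F+c\mathbf 1$ for some $c$, and $(x'-x)^TF=0$. So $\rho(x',F')=\rho(x,F)$. We may therefore write $\rho=\Psi\circ r$, where

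$$\Psi(r)=\rho(x,-r)\quad\text{for any }x\in\Delta_n\text{ with }x^Tr=0.\tag{16}$$

The continuity of $\Psi$ follows from (16) and the compactness of $\Delta_n$. Its homogeneity and its zero set are inherited from $\rho$.

Finally, let $r\in U$, and let $V$ be such that $r,V,\mathbf 1$ are linearly independent. Choose $x$ in the relative interior of $\Delta_n$ with $x^Tr=0$, and choose $h$ with

$$h^T\mathbf 1=0,\qquad h^TV=0,\qquad h^Tr=-x^TV.$$

For small $|t|$ we have $x+th\in\Delta_n$ and $(x+th)^T(r+tV)=0$. Hence $\Psi(r+tV)=\rho(x+th,-r-tV)$, which is convex near $t=0$ by (15).

The independence condition is preserved when $r$ moves in the direction $V$. So $\Psi$ is convex on every segment in $U$ that satisfies this condition. Since $n\ge3$ and $U$ is open, every other compact segment in $U$ is a limit of such segments. $\square$

**THEOREM 3.** *Let $n\ge3$, let $\varphi$ be an $a$-convex local loss of linear growth on $\Delta_n$, and let*

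$$0<t<\frac{n-2}{2n-2}.$$

*There is a separable model with two equally likely scenarios and slopes at least $a$ in which location $n$ is dominated and, for every $\alpha\in[0,1)$, every solution of (14) satisfies $x_n>t$.*

*Proof.* Let $\rho$ and $\Psi$ be as above. Fix $t_0$ with $t<t_0<(n-2)/(2n-2)$, and put $r^0=t_0^2\mathbf 1-t_0e_n\in U$. By Theorem 2, $\Psi$ is convex on a ball around $r^0$. Let $w$ be a subgradient at $r^0$ of its restriction to this ball.

For a vector $v$ with positive entries, the ray $r^0-sv$, $s\ge0$, stays in $U$ until its largest entry reaches zero. Along this segment $\Psi$ is convex and passes from a positive value to zero. Hence $w^Tv>0$. It follows that $w\ge0$ and $W=w^T\mathbf 1>0$. Choose $i<n$ with $w_i\le W/(n-1)$.

Put $b=\mathbf 1-e_i-e_n$ and

$$\bar f^A(x)=(x_i-1)e_i-t_0b,\qquad x(s)=(1-s)e_i+se_n,\qquad p(s)=\rho\big(x(s),\bar f^A(x(s))\big).$$

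By (15), $p$ is convex on $[0,1]$. The regret vector along this edge is

$$r(s)=-s(1-s)\mathbf 1+se_i+t_0b.$$

Thus $r(t_0)=r^0$ and

$$w^Tr'(t_0)=(2t_0-1)W+w_i\le\Big(2t_0-1+\frac1{n-1}\Big)W<0.$$

The subgradient inequality gives $p(s)>p(t_0)$ for $s$ slightly less than $t_0$. By convexity this holds for all $s<t_0$.

Let $X=\{x\in\Delta_n:x_n\le t\}$. The compact set $\{x\in X:\rho(x,\bar f^A(x))\le p(t_0)\}$ therefore misses the edge $[e_i,e_n]$, which is the zero set of $\rho(\cdot,b)$. Taking $\bar f^B=C'b$ with $C'$ large, we obtain a number $c>0$ such that

$$\max\{\rho(x,\bar f^A(x)),\ \rho(x,\bar f^B)\}\ge p(t_0)+3c,\qquad\forall x\in X.$$

Define the model by

$$f^\sigma(x)=\tau\bar f^\sigma(x)+a(x+2e_n),\qquad\sigma\in\{A,B\}.$$

It is separable, its slopes are at least $a$, and $f_n^\sigma-f_i^\sigma\ge a$ on $\Delta_n$. By Theorem 2 we can choose $\tau$ so large that

$$\big|\tau^{-1}\varphi(x,f^\sigma(x))-\rho(x,\bar f^\sigma(x))\big|<c$$

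for all $x\in\Delta_n$ and both $\sigma$.

By (8), $CVaR_\alpha(Z)=\beta\max Z+(1-\beta)\min Z$ with $\beta\in[1/2,1]$. Hence the objective of (14), divided by $\tau$, exceeds $\beta(p(t_0)+2c)\ge\beta p(t_0)+c$ on $X$. At $x(t_0)$ it is less than $\beta p(t_0)+c$. So no solution lies in $X$. $\square$

**REMARK 2.** Theorems 1 and 3 show that $1/2$ is the smallest bound, valid for all $n$, that $a$-convex local losses of linear growth can guarantee on separable models satisfying (5). No symmetry among the locations is assumed. The last step of the proof also applies to powers of such losses, for instance their squares. We do not know whether the lower bound holds for $a$-convex losses of arbitrary growth.

Functions of the regret vector, such as $\|[r]_+\|$, are familiar as potentials in learning [7]. Theorem 2 shows that convexity forces this form in the limit of large costs. It is similar in spirit to the automatic convexity results for homogeneous functions in [9], which we do not use.

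A positive share is unavoidable even without convexity or growth assumptions.

**THEOREM 4.** *Let $n\ge3$, let $\varphi$ be any local loss on $\Delta_n$, and let $\alpha\in[0,1)$. There is a separable two-scenario model with positive slopes in which location 2 is dominated and every solution of (14) satisfies $x_2>0$.*

*Proof.* Put $b=e_3+\dots+e_n$, $f^A(x)=L(x_1-1)e_1-b$ and $f^B(x)=b$, and write $\varphi_\sigma(x)=\varphi(x,f^\sigma(x))$. The number $c=\varphi_A(e_1)=\varphi(e_1,-b)$ is positive and independent of $L$. At $z=e_1+(e_2-e_1)/L$, we have $\varphi_B(z)=0$ and

$$\varphi_A(z)=\varphi(z,-e_1-b)\to\varphi(e_1,-e_1-b)=0\qquad(L\to\infty).$$

Fix $L>1$ with $\varphi_A(z)<c/2$, and let $P(A)=\beta(1-\alpha)$ with $\beta\in(0,1)$. By (8), the objective at $z$ is less than $\beta c/2$.

On the face $x_2=0$, we have $\varphi_A>c/2$ in a neighborhood of $e_1$, and $\varphi_B$ is bounded away from zero on the rest of the face. For small $\beta$, (8) shows that the objective is at least $\beta c/2$ on the whole face.

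Now add $\varepsilon(x+2e_2)$ to both mappings. The slopes become positive, and location 2 becomes dominated by location 1. For small $\varepsilon>0$, uniform continuity shows that $z$ is still better than every point of the face. $\square$

## 4. An application

We now consider the setting of Example 2 in [11], with two classes and two locations. Let $p_i^k$ and $f_i^k$ be the population and the cost of class $k$ at location $i$. Domination for a class is defined by (6), applied to the costs of that class.

If $M$ is diagonal, then $g_a$ is a sum over the classes, and the proof of Theorem 1(i) applies to each class after rescaling its population. A single interaction term removes the bound.

**THEOREM 5.** *Let $\varphi$ be an $a$-convex local loss on $S=\Delta_2\times\Delta_2$ and let $\varepsilon\in(0,1)$. There is a model satisfying (5), with two equally likely scenarios, in which location 1 is dominated for class 1 and, for every $\alpha\in[0,1)$, every solution of (14) satisfies $p_1^1>1-\varepsilon$.*

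*Proof.* Let $\gamma\ge\max\{1,3a\}/\varepsilon$ and $\kappa=a+\gamma^2/a$. In scenario $\sigma=\pm1$, set

$$f_1^1=a(p_1^1+2),\qquad f_2^1=ap_2^1,$$

$$f_1^2=\kappa(p_1^2-\tfrac12)+\sigma\gamma(p_1^1-1),\qquad f_2^2=\kappa(p_2^2-\tfrac12).$$

Condition (5) holds because $a(2\kappa-a)\ge\gamma^2$, and $f_1^1>f_2^1$ on $S$. At $p_1^1=1$, $p_1^2=1/2$, the loss equals a number $c_0$ independent of $\sigma$ and $\gamma$.

Suppose that $p_1^1\le1-\varepsilon$. Choose $\sigma$ so that the two terms of $f_1^2$ do not have opposite signs. Then

$$\tau=|f_1^2-f_2^2|=|f_1^2|+|f_2^2|\ge\gamma\varepsilon,$$

and at least half of class 2 is at its more costly location. Hence $(p,f/\tau)$ lies in the compact set

$$\Big\{(p,F)\in S\times\mathbb R^4:\ \|F\|_\infty\le1,\ \max_{y\in S}(p-y)^TF\ge\tfrac12\Big\},$$

on which $\varphi\ge c_1>0$. By Lemma 3 and $\varphi(p,0)=0$, we get $\varphi(p,f)\ge\tau\varphi(p,f/\tau)\ge\gamma\varepsilon c_1$. Since $CVaR_\alpha$ is at least the mean, the objective at $p$ is at least $\gamma\varepsilon c_1/2$. For large $\gamma$ this exceeds $c_0$. $\square$

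The same effect appears in the example of [11] once the margin of domination is reduced.

**EXAMPLE 1.** Let $a=1$, let the class populations be 2 and 8, and let $\xi$ be standard normal. Consider the costs

$$f_1^1=p_1^1-5,\qquad f_2^1=p_2^1-7-\varepsilon,$$

$$f_1^2=(1+e^\xi)p_1^2+0.5p_1^1-20,\qquad f_2^2=p_2^2-10.$$

They satisfy (5), and $\varepsilon=8$ gives Example 2 of [11]. Put $s=p_1^1$ and $z=p_1^2$. Since $f_1^1-f_2^1=2s+\varepsilon$, location 1 is dominated for class 1 whenever $\varepsilon>0$. For $\varepsilon\ge0$ the gap function is

$$g=s^2+\varepsilon s+\max_{z-8\le d\le z}(d\,\Gamma-d^2),\qquad\Gamma=(2+e^\xi)z+\frac s2-18.$$

With $d$ denoting the maximizer,

$$\partial_sg=2s+\varepsilon+d/2,\qquad\partial_zg=\Gamma+e^\xi d.$$

If $\varepsilon>4$, then $\partial_sg>0$, so every solution has $s=0$ by Lemma 1. This agrees with the computation in [11].

In contrast, *for each $\alpha\in[0,1)$ and all sufficiently small $\varepsilon>0$, every solution has $s>0$.* The objective depends on $\varepsilon$ only through the term $\varepsilon s$. By compactness, it is enough to show that no point $(0,z)$ is optimal when $\varepsilon=0$.

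If $z=0$, then $\partial_zg<0$, and Lemma 1 applies.

If $0<z\le6$, put $\lambda=18/z$, so that $\Gamma=z(2+e^\xi-\lambda)$. We claim that $\partial_zg>\lambda d$ whenever $\Gamma\ne0$. If $\Gamma>0$, or if $d=\Gamma/2<0$, then $\partial_zg\ge(2+e^\xi)d>\lambda d$. Otherwise $d=z-8$ and $0<e^\xi<\lambda-2$. The expression $\Gamma+(e^\xi-\lambda)(z-8)$ is affine in $e^\xi$, and its values at the ends of this interval are $2(z-6)(z-12)/z\ge0$ and $2(8-z)>0$. This proves the claim, and Lemma 1 applies to the direction $(2\lambda,-1)$ in the variables $(s,z)$.

To exclude $z>6$, consider the point $(0,6)$, where $\Gamma=6(e^\xi-1)$ and $d\in[-2,6]$. For $\xi>0$, we have $\Gamma(\xi)>|\Gamma(-\xi)|$. Consequently $g(\xi)>g(-\xi)$ and $\partial_zg(\xi)>|\partial_zg(-\xi)|$. Let $w$ be a maximizer in (3) that is a nondecreasing function of $g$ at this point. Then $w(\xi)\ge w(-\xi)$ for $\xi>0$, and the symmetry of $\xi$ gives $E[w\,\partial_zg]>0$. By (3) and the convexity of $g$, every $(0,z)$ with $z>6$ is worse than $(0,6)$.

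**REMARK 3.** The assumption that the loss is local cannot be dropped from Theorems 3–5. The classical dual gap function (see [5])

$$\max_{y\in S}\,(x-y)^Tf(y,\omega)$$

is a convex merit function for monotone problems. For affine $f$, it is (2) with the regularizing matrix $aI$ replaced by $M(\omega)+M(\omega)^T$. If $j$ is dominated by $i$ and $x_j>0$, then moving this mass to $i$ lowers the dual gap by at least $x_j\min_{y\in S}(f_j-f_i)(y,\omega)>0$, almost surely. By (3), minimizing its CVaR therefore leaves all dominated locations empty, for any number of classes and without an upper bound on $M$.

## REFERENCES

[1] R. P. AGDEPPA, N. YAMASHITA AND M. FUKUSHIMA, *Convex expected residual models for stochastic affine variational inequality problems and its application to the traffic equilibrium problem*, Pacific J. Optim., **6** (2010), 3–19.

[2] X. CHEN AND M. FUKUSHIMA, *Expected residual minimization method for stochastic linear complementarity problems*, Math. Oper. Res., **30** (2005), 1022–1038.

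[3] X. CHEN AND G. H. LIN, *CVaR-based formulation and approximation method for stochastic variational inequalities*, Numer. Algebra Control Optim., **1** (2011), 35–48.

[4] X. CHEN, R. J.-B. WETS AND Y. ZHANG, *Stochastic variational inequalities: residual minimization smoothing sample average approximations*, SIAM J. Optim., **22** (2012), 649–673.

[5] F. FACCHINEI AND J. S. PANG, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] M. FUKUSHIMA, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program., **53** (1992), 99–110.

[7] S. HART AND A. MAS-COLELL, *A general class of adaptive strategies*, J. Econom. Theory, **98** (2001), 26–54.

[8] J. HOFBAUER AND W. H. SANDHOLM, *Survival of dominated strategies under evolutionary dynamics*, Theoret. Econom., **6** (2011), 341–377.

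[9] B. KIRCHHEIM AND J. KRISTENSEN, *On rank one convex functions that are homogeneous of degree one*, Arch. Ration. Mech. Anal., **221** (2016), 527–558.

[10] M. J. LUO AND G. H. LIN, *Expected residual minimization method for stochastic variational inequality problems*, J. Optim. Theory Appl., **140** (2009), 103–116.

[11] H. Q. MA AND N. J. HUANG, *CVaR-based formulation and approximation method for a class of stochastic variational inequality problems*, Math. Inequal. Appl., **16** (2013), 981–998.

[12] P. MERTIKOPOULOS AND Y. VIOSSAT, *Survival of dominated strategies under imitation dynamics*, arXiv:2209.08416, 2022.

[13] A. NAGURNEY, *Network Economics: A Variational Inequality Approach*, Kluwer, Boston, 1999.

[14] G. PILIOURAS, I. GEMP, S. LIU AND L. MARRIS, *Paradoxes of game theoretic equilibria and price of anarchy*, arXiv:2607.11752, 2026.

[15] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, 1970.

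[16] T. ROUGHGARDEN AND É. TARDOS, *How bad is selfish routing?*, J. ACM, **49** (2002), 236–259.

[17] A. SHAPIRO, D. DENTCHEVA AND A. RUSZCZYŃSKI, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[18] Y. VIOSSAT AND A. ZAPECHELNYUK, *No-regret dynamics and fictitious play*, J. Econom. Theory, **148** (2013), 825–842.
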